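\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\eps}{\varepsilon}

\title{Linear-time tensor methods for nonuniform hypergraphs\\ and arbitrary real vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tensor times same vector (TTSV) is the basic operation in computations with the adjacency tensor of a nonuniform hypergraph $H$. Aksoy, Amburg, and Young perform it in $O(r^2\log r\cdot\Vol(H))$ operations, where $r$ is the largest edge size and $\Vol(H)$ is the sum of the sizes of the $m$ edges. We remove the dependence on $r$. For every real vector, whatever its signs, we compute the contribution of each edge to each of its vertices with relative error $\eps$ in $O((\Vol(H)+mL)\log^2L)$ real operations, where $L=2+\lceil\log(1/\eps)\rceil$. This is linear, and hence optimal, at any fixed accuracy. Apart from an overhead of $O(L\log^2L)$ per edge, the cost per incidence grows only as $(\log\log(1/\eps))^2$. We also compute the exact product in $O(r\Vol(H))$ operations, and we extend both algorithms to the product that leaves two modes free.
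\end{abstract}

\section{Introduction}

A hypergraph whose edges all have the same size has an obvious adjacency tensor, but hypergraphs built from data usually have edges of many sizes. Banerjee, Char, and Mondal \cite{BCM} represent such a hypergraph by repeating the vertices of each edge until its length reaches the rank $r$. One large edge then fixes the order of the whole tensor, and every small edge becomes expensive to process. The gap can be wide. The \texttt{stackoverflow} data studied in \cite{AAY} has average edge size below $24$ and rank above $61{,}000$.

Eigenvector centrality \cite{Benson} and symmetric CP decomposition \cite{Kolda} access a tensor through its product with the same vector in all modes but one (TTSV1) or all modes but two (TTSV2). For uniform hypergraphs these products are cheap \cite{CCQ}. For nonuniform hypergraphs, Aksoy, Amburg, and Young \cite{AAY} expressed them as coefficients of generating functions. They obtained worst-case times $O(r^2\log r\cdot\Vol(H))$ for TTSV1 and $O(r^3\log r\cdot\Vol(H))$ for TTSV2. Shivakumar et al.\ \cite{SAA} parallelized the TTSV1 method and shared convolutions among overlapping edges, though an isolated edge of size $k$ still takes order $k^2$ convolutions. Separately, Xin, Zhang, and Zhang \cite{XZZ} showed how to expand a single generating function of this kind in nearly linear time. All of these generating function methods work with about $r$ coefficients for each edge of size between $2\log_2r$ and $r/2$.

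Our main result, Theorem~\ref{thm:main}, is a deterministic TTSV1 algorithm with running time
\[
O\big((\Vol(H)+mL)\log^2L\big),\qquad L=2+\lceil\log(1/\eps)\rceil .
\]
It accepts every real vector and returns each edge's contribution to each of its vertices with relative error $\eps$. The rank does not appear in the bound. The size of an edge and the number of correct digits enter additively, up to the factor $\log^2L$. For exact computation we obtain $O(r\Vol(H))$, which improves the bound of \cite{AAY} by a factor $r\log r$.

Two difficulties have to be overcome. First, when the vector has mixed signs, as the factors of a CP decomposition generally do, a contribution can be exponentially smaller than the sum of the absolute values of its monomials. We write it as a moment of a random variable that is symmetric about its mean, and in this form the cancellation can be controlled. Second, the vertices of one edge can require very different contours of integration. We group the vertices so that, within a group, all the integrals are obtained from the values of one short polynomial.

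Several tools come from earlier work. We start from the generating function of \cite{AAY}. The exact algorithm is the logarithm and power sum method of \cite{XZZ} followed by one multipoint evaluation; reverse differentiation \cite{BS} could replace the latter. For positive vectors the contributions are multinomial probabilities up to scale, and Levin \cite{Levin} reduced these to sums of independent variables. Exponential tilting to a saddle point is classical \cite{Daniels} and is a known way to obtain relative accuracy from Fourier methods \cite{Keich}. We use Pinelis's formula for moments of positive parts \cite{Pinelis}. Expansions on geometrically growing intervals appear in Rokhlin's fast Laplace transform \cite{Rokhlin}, and moving points to a grid with Lagrange weights is a device of Press and Rybicki \cite{PR}.

Section~\ref{sec:prelim} fixes notation and the model of computation. Section~\ref{sec:ttsv} gives the two TTSV1 algorithms, Section~\ref{sec:use} applies them to centrality and clustering, and Section~\ref{sec:concl} lists open questions. Appendix~\ref{sec:two} treats TTSV2.

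\section{Preliminaries}\label{sec:prelim}

Let $H=(V,E)$ be a hypergraph with $n$ vertices, $m$ nonempty edges, and no isolated vertices. Its \emph{rank} is $r=\max_e|e|$, which we assume is at least $2$. Its \emph{volume} $\Vol(H)=\sum_e|e|$ counts the \emph{incidences}, the pairs $(e,v)$ with $v\in e$. We write $E(v)$ for the set of edges containing $v$ and $f[t^j]$ for the coefficient of $t^j$ in $f$. We put $x_+=\max(x,0)$ and $x_-=\max(-x,0)$.

\begin{definition}[Adjacency tensor \cite{BCM,AAY}]
Let $\beta(e)$ be the set of $r$-tuples whose set of entries is exactly $e$. Given real weights $w_e$, the order $r$ tensor $\A$ has the value $w_e$ at every tuple in $\beta(e)$, for each $e\in E$, and is zero elsewhere.
\end{definition}

For $\bb=(b_v)\in\R^n$, the TTSV1 product is the vector with entries
\[
[\A\bb^{r-1}]_v=\sum_{e\in E(v)}w_eT_{e,v},\qquad
T_{e,v}=\sum_{(v,i_2,\dots,i_r)\in\beta(e)}b_{i_2}\cdots b_{i_r}.
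\]
We call $T_{e,v}$ the \emph{contribution} of $e$ to $v$. Among $i_2,\dots,i_r$, the vertex $v$ may occur any number of times and every other vertex of $e$ occurs at least once. This gives the identity of \cite[Section~3.2]{AAY},
\begin{equation}\label{eq:gf}
T_{e,v}=(r-1)!\,\Big(e^{b_vt}\prod_{u\in e\setminus\{v\}}(e^{b_ut}-1)\Big)[t^{r-1}].
\end{equation}

As in \cite{AAY}, running time counts operations on real numbers, and roots of unity are available for the fast Fourier transform. The exact algorithm uses only arithmetic. The approximate algorithm also uses comparisons, $\exp$, and $\log$ at unit cost, and it rounds to integers only to index arrays. We do not analyze floating-point roundoff. A number $\tilde x$ approximates $x$ with \emph{relative error} $\eps$ if $|\tilde x-x|\le\eps|x|$. The letter $C$ denotes a positive absolute constant whose value may change between occurrences.

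We use three known facts. The first is fast polynomial arithmetic; see \cite[Chapters 8--10]{GG} and \cite{ASU,Brent}.

\begin{lemma}\label{lem:poly}
Let $M\ge2$.
\begin{itemize}
\item[(a)] Products and shifts $f(t)\mapsto f(t+x)$ of polynomials of degree at most $M$ take time $O(M\log M)$. So do the reciprocal, logarithm, and exponential of a power series through degree $M$, when they are defined.
\item[(b)] Given $x_1,\dots,x_q$, time $O(M\log M+q\log^2M)$ suffices to evaluate a polynomial of degree at most $M$ at every $x_i$. The same time suffices to compute the weighted power sums $\sum_i\lambda_ix_i^j$ for $0\le j\le M$.
\end{itemize}
\end{lemma}

In (b), the points are split into blocks of size at most $M$, and each block is handled with a product tree. The power sums are the coefficients of $\sum_i\lambda_i/(1-x_it)$.

The second fact follows from Cauchy's estimate, and we call it the \emph{Taylor bound}. If $f$ is analytic with $|f|\le S$ on a closed disc, then its degree $M$ Taylor polynomial at the center is within $2^{-M}S$ of $f$ on the concentric disc of half the radius.

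The third fact is a case of \cite[Theorem~1]{Pinelis}. In every integral with respect to $y$, we write $z=1+iy$.

\begin{lemma}\label{lem:inv}
If $X$ is a bounded real random variable, $d\ge1$ is an integer, and $\rho>0$, then
\[
\frac{\Ex X_+^d}{d!}=\frac{\rho^{-d}}{2\pi}\int_{-\infty}^{\infty}\Ex\big[e^{\rho zX}\big]\,z^{-d-1}\,dy .
\]
\end{lemma}

\section{Tensor times same vector for real vectors}\label{sec:ttsv}

Both algorithms treat one edge at a time and compute all of its contributions together. Define
\[
\varphi(z)=\frac{e^z-1}{z},\qquad B(z)=\frac{e^z}{\varphi(z)}=\frac{z}{1-e^{-z}},\qquad \ell(z)=\log\varphi(z).
\]
We take $\ell(0)=0$, so that $\ell$ and $B$ are analytic on $\mathbb{C}\setminus\{iy:|y|\ge2\pi\}$.

An \emph{instance} consists of reals $a,b_1,\dots,b_k$, with $k\ge1$, and an integer $d\ge0$. For an instance, put
\[
K(t)=at+\sum_{u=1}^k\ell(b_ut),\qquad
G_v(t)=e^{K(t)}B(b_vt)=e^{(a+b_v)t}\prod_{u\ne v}\varphi(b_ut),\qquad
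c_v=G_v[t^d].
\]
An edge $e$ gives the instance with $a=0$, entries $(b_u)_{u\in e}$, and $d=r-|e|$. By \eqref{eq:gf},
\begin{equation}\label{eq:red}
T_{e,v}=(r-1)!\;c_v\prod_{u\in e\setminus\{v\}}b_u .
\end{equation}
Prefix and suffix products give all the products in \eqref{eq:red} in time $O(|e|)$. The factorial is computed once, in time $O(r)=O(\Vol(H))$. It remains to compute $c_1,\dots,c_k$.

\subsection{Power sum approach}

The series $K$ depends on the $b_u$ only through their power sums. Once $e^K$ is known, $c_v$ is the value at $b_v$ of a polynomial that is the same for every $v$.

\begin{lemma}\label{lem:exact}
If $M\ge\max(d,2)$, then $c_1,\dots,c_k$ can be computed exactly in time $O(M\log M+k\log^2M)$.
\end{lemma}

\begin{proof}
Following \cite{XZZ}, compute $p_j=\sum_ub_u^j$ for $j\le d$, form $K(t)=at+\sum_j\ell[z^j]\,p_jt^j$ through degree $d$, and exponentiate. Then
\[
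c_v=\sum_{j=0}^dB[z^j]\cdot e^K[t^{d-j}]\cdot b_v^{\,j},
\]
so one multipoint evaluation gives every $c_v$. Lemma~\ref{lem:poly} bounds each step.
\end{proof}

Expanding the product in \eqref{eq:gf}, as is done in \cite{AAY}, also gives
\begin{equation}\label{eq:subset}
T_{e,v}=\sum_{S:\ v\in S\subseteq e}(-1)^{|e|-|S|}\Big(\sum_{u\in S}b_u\Big)^{r-1}.
\end{equation}

\begin{center}
\fbox{\parbox{0.92\linewidth}{
\textsc{TTSV1-Pow}: exact TTSV1 via power sums.\\
For each edge with $|e|<\log_2r$, use \eqref{eq:subset}, computing each power only once.\\
For each other edge, use Lemma~\ref{lem:exact} and \eqref{eq:red}.\\
Return the sums $\sum_{e\in E(v)}w_eT_{e,v}$.}}
\end{center}

\begin{proposition}\label{prop:exact}
\textsc{TTSV1-Pow} computes $\A\bb^{r-1}$ exactly in time
\[
O\big(\min\{\,r\Vol(H),\ \ mr\log r+\Vol(H)\log^2r\,\}\big).
\]
\end{proposition}

\begin{proof}
An edge of size $k\ge\log_2r$ costs $O(r\log r+k\log^2r)$, which is $O(kr)$. An edge of size $k<\log_2r$ costs $O(2^k(k+\log r))=O(2^k\log r)$. This is $O(r\log r)$. It is also $O(kr)$, because $2^k/k=O(r/\log r)$. Summing over the edges gives both bounds.
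\end{proof}

\subsection{Moment approach}

Lemma~\ref{lem:exact} already meets our target when $d=O(L)$. For larger $d$, we find $c_v$ without computing the earlier coefficients. Let $U_1,\dots,U_k$ be independent and uniform on $[0,1]$. Since $\varphi(z)=\Ex e^{zU_1}$, we have $G_v(t)=\Ex e^{tX_v}$, where
\[
X_v=a+b_v+\sum_{u\ne v}b_uU_u .
\]
Consequently
\begin{equation}\label{eq:split}
c_v=J_v^++(-1)^dJ_v^-,\qquad J_v^\pm=\frac{\Ex(X_v)_\pm^d}{d!}.
\end{equation}
Whatever the signs of the $b_u$, the variable $X_v$ is symmetric about its mean
\[
\mu_v=\mu+\tfrac12b_v,\qquad\text{where}\quad\mu=a+\tfrac12\sum_ub_u .
\]
We first use this symmetry to control the subtraction in \eqref{eq:split}. We then approximate $K$ by a polynomial, use that polynomial to compute the numbers $J_v^+$ together, and assemble the algorithm.

\subsubsection{Moments near a saddle point}

In the next two lemmas, $X$ is a bounded real random variable, $\Gamma(t)=\Ex e^{tX}$, and $J^\pm=\Ex X_\pm^d/d!$. We write $\Lambda=\log\Gamma$ on the real line. Constants may depend on a parameter $C_0\ge1$, which is absolute in our applications.

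\begin{lemma}\label{lem:tilt}
Suppose that $d\ge256C_0$, $\rho\in[\frac12,2]$, $\Lambda''(\rho)\le C_0d$, and $|\rho\Lambda'(\rho)-d|\le\Delta\le d/4$. Put $Z=\Gamma(\rho)\rho^{-d}d^{-1/2}$. Then
\begin{equation}\label{eq:lower}
C^{-1}e^{-2\Delta^2/d}Z\le\frac{\Ex[X^d;\,0<X\le3d]}{d!}\le J^+\le CZ .
\end{equation}
Moreover, for $0<y_0\le1$,
\begin{equation}\label{eq:tail}
\Big|J^+-\frac{\rho^{-d}}{2\pi}\int_{-y_0}^{y_0}\Gamma(\rho z)z^{-d-1}dy\Big|\le Ce^{-dy_0^2/8}Z .
\end{equation}
\end{lemma}

\begin{proof}
We have $|\Gamma(\rho z)|\le\Gamma(\rho)$ and $\int_\R(1+y^2)^{-d/4}dy\le Cd^{-1/2}$. So Lemma~\ref{lem:inv} gives $J^+\le CZ$. It also gives \eqref{eq:tail}, because $|z|^{-d-1}\le e^{-dy_0^2/8}(1+y^2)^{-d/4}$ when $|y|\ge y_0$.

Let $\Ex_\rho$ denote expectation under the measure with density $e^{\rho X}/\Gamma(\rho)$. Under this measure, $\xi=\rho X$ has mean $\rho\Lambda'(\rho)$ and variance at most $4C_0d$. By Chebyshev's inequality, the event $Q=\{|\xi-d|\le\Delta+4\sqrt{C_0d}\}$ has measure at least $3/4$. On $Q$ we have $|\xi-d|\le d/2$, and hence $0<X\le3d$. Stirling's formula and the inequality $\log(1+s)-s\ge-s^2$ for $|s|\le\frac12$ show that, on $Q$,
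\[
\frac{e^{-\xi}\xi^d}{d!}\ge C^{-1}d^{-1/2}e^{-(\xi-d)^2/d}\ge C^{-1}d^{-1/2}e^{-2\Delta^2/d-32C_0}.
\]
Since $\Ex[X^d;Q]=\Gamma(\rho)\rho^{-d}\,\Ex_\rho[e^{-\xi}\xi^d;Q]$, the lower bound follows.
\end{proof}

The next lemma shows that $J^+$ and $J^-$ nearly cancel only when the mean is close to zero. In that case an odd moment can be recovered from the preceding even moment.

\begin{lemma}\label{lem:sign}
Suppose that the hypotheses of Lemma~\ref{lem:tilt} hold with $\Delta=0$, and that $X$ is symmetric about $\nu\ge0$. Then:
\begin{itemize}
\item[(a)] $J^-\le Ce^{-\nu}J^+$.
\item[(b)] $J^+-J^-\ge C^{-1}\min(1,\nu)\,(J^++J^-)$.
\item[(c)] If $d$ is odd and $\nu\le1$, then $\big|\Gamma[t^d]-\nu\,\Gamma[t^{d-1}]\big|\le C\nu^2\,\Gamma[t^d]$.
\end{itemize}
\end{lemma}

\begin{proof}
The variables $-X$ and $X-2\nu$ have the same law. Thus $J^-\le J^+$ and $\Gamma(-t)=e^{-2\nu t}\Gamma(t)$. Lemma~\ref{lem:inv} applied to $-X$ gives $J^-\le Ce^{-2\nu\rho}Z$. Together with \eqref{eq:lower}, this proves (a).

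Next, $d!\,(J^+-J^-)=\Ex[X_+^d-(X-2\nu)_+^d]$, and the integrand is nonnegative. For $0<x\le3d$ we have $(x-2\nu)_+^d\le e^{-2\nu/3}x^d$. So \eqref{eq:lower} gives
\begin{equation}\label{eq:gap}
J^+-J^-\ge C^{-1}(1-e^{-2\nu/3})Z .
\end{equation}
This proves (b), since $J^++J^-\le CZ$.

For (c), apply Lemma~\ref{lem:inv} to $X$ and $-X$ with exponents $d$ and $d-1$. This gives
\[
\Gamma[t^d]-\nu\,\Gamma[t^{d-1}]=\frac{\rho^{-d}}{2\pi}\int_\R\Gamma(\rho z)\,\chi(\nu\rho z)\,z^{-d-1}dy,
\qquad\chi(s)=1-e^{-2s}-s(1+e^{-2s}).
\]
The function $\chi$ has a triple zero at $0$, and $|\chi(s)|\le2+2|s|$ for $\re s\ge0$. Hence $|\chi(s)|\le C|s|^3$ on that half-plane, and the right side has modulus at most $C\nu^3Z$. By \eqref{eq:gap}, $\Gamma[t^d]=J^+-J^-\ge C^{-1}\nu Z$.
\end{proof}

\subsubsection{Polynomial approximation}

We collect some elementary properties of $\ell$ and $B$. For $\re z>0$,
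\begin{equation}\label{eq:ell}
\ell(z)=z-\log z+\log(1-e^{-z}),\qquad\ell(-z)=\ell(z)-z .
\end{equation}
Hence $\ell''(z)=z^{-2}-(2\sinh(z/2))^{-2}$. For real $x$ and complex $t$ with $\re t\ge\frac12$ and $|t|\le2$, we get
\begin{equation}\label{eq:curv}
|x^2\ell''(xt)|\le C\min(1,x^2),\qquad|\ell^{(4)}(xt)|\le C .
\end{equation}
Indeed, for $|x|\le1$ these hold because $\ell$ is analytic on $|z|<2\pi$. For $|x|\ge1$, the hyperbolic term and its first two derivatives are $O(e^{-|x|/2})$.

Write $K_v=\log G_v$ on the real line. We have $B(-z)=e^{-z}B(z)$, and $xB'(x)/B(x)=1-x/(e^x-1)$ lies in $[0,1]$ for $x\ge0$. Also, $\ell$ is convex on $\R$. Therefore
\begin{equation}\label{eq:Kv}
0\le t\big(K_v'(t)-K'(t)+(b_v)_-\big)\le1,\qquad0\le K_v''(t)\le K''(t)\qquad(t>0).
\end{equation}

We divide $\R$ into \emph{cells} and attach a disc to each. The cell $[-1,1]$ has center $x_0=0$ and disc $|z|\le4$. For $j\ge0$, the cell $\pm(1.1^j,1.1^{j+1}]$ has center $x_0=\pm1.1^j$ and disc $|z-x_0|\le\frac34|x_0|$. If $x$ lies in a cell and $|t-1|\le\frac14$, then $xt$ lies in the concentric disc of half the radius. On the full disc, $\ell$ and $B$ are analytic and bounded by $C(1+|x_0|)$. Their degree $M$ Taylor polynomials at $x_0$ can be computed, and written in powers of $z$, in time $O(M\log M)$.

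\begin{lemma}\label{lem:g}
Given an instance and an integer $N\ge2$, time $O((k+N)\log^2N)$ suffices to compute a real polynomial $g$ of degree $O(N+\log k)$ such that $|g(t)-K(t)|\le C2^{-N}$ for $|t-1|\le\frac14$.
\end{lemma}

\begin{proof}
Put $M=2(N+\lceil\log_2k\rceil)$. If $|b_u|>M$, then \eqref{eq:ell} gives
\[
\ell(b_ut)=(b_u)_+t-\log|b_u|-\log t+O(2^{-M}).
\]
Add these expressions to $at$, and replace $\log t$ by its degree $M$ Taylor polynomial at $1$. This takes time $O(k+M\log M)$.

The remaining $b_u$ lie in $O(\log M)$ cells. In each cell, replace $\ell$ by its degree $M$ Taylor polynomial $P$ at the center, and compute
\begin{equation}\label{eq:cell}
\sum_uP(b_ut)=\sum_{j=0}^MP[z^j]\Big(\sum_ub_u^j\Big)t^j
\end{equation}
by Lemma~\ref{lem:poly}(b). By the Taylor bound, the total error is $O(kM2^{-M})=O(2^{-N})$. The time is $O((k+M)\log^2M)$. This proves the lemma if $k\le2^N$, since then $M\le4N$.

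If $k>2^N$, then $M=O(\log k)$, and we reduce the number of points before using \eqref{eq:cell}. For each $u$ with $|b_u|\le M$, take four consecutive points of the grid $k^{-1/2}\mathbb{Z}$ surrounding $b_u$. Replace $\ell(b_ut)$ by the value at $b_u$ of the cubic that interpolates $x\mapsto\ell(xt)$ at those points. The Lagrange weights are bounded and do not depend on $t$. By \eqref{eq:curv}, each replacement has error $O(k^{-2})$, so the total is $O(1/k)=O(2^{-N})$.

In time $O(k)$ we thus obtain a linear combination of the functions $\ell(xt)$ over $O(M\sqrt k)$ grid points with $|x|\le M+2$. The absolute values of its weights sum to $O(k)$. Now apply \eqref{eq:cell} with weighted power sums. The error is again $O(kM2^{-M})$, and the time is $O(M\sqrt k\log^2M)=O(k)$.
\end{proof}

The following lemma lets many vertices share one integration.

\begin{lemma}\label{lem:batch}
Let $P$ and $f$ be real polynomials of degree at most $M$, where $M\ge2$. Given reals $y_0,x_1,\dots,x_q$, the $q$ integrals $\int_{-y_0}^{y_0}P(z)f(x_sz)\,dy$ can be computed exactly in time $O(M\log M+q\log^2M)$.
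\end{lemma}

\begin{proof}
Compute the real numbers
\[
\omega_j=\int_{-y_0}^{y_0}z^jdy=\frac{(1+iy_0)^{j+1}-(1-iy_0)^{j+1}}{i(j+1)},\qquad0\le j\le2M .
\]
One convolution gives $\omega_j'=\sum_lP[z^l]\,\omega_{j+l}$ for all $j\le M$. The integrals are the values of the polynomial $\sum_jf[z^j]\,\omega_j'x^j$ at $x_1,\dots,x_q$.
\end{proof}

\subsubsection{Computing the positive parts together}

Fix $\eta=1/200$. We call an instance \emph{balanced} if
\[
|K'(1)-d|\le\eta d\qquad\text{and}\qquad\sum_u\min(1,b_u^2)\le14d .
\]
By \eqref{eq:curv}, a balanced instance satisfies
\begin{equation}\label{eq:D}
|K''(t)|\le CD\quad\text{for }\re t\ge\tfrac12,\ |t|\le2,\qquad\text{where }D=\min(k,d).
\end{equation}
Lemma~\ref{lem:tilt} calls for a point $\rho$ with $\rho K_v'(\rho)$ close to $d$. By \eqref{eq:Kv}, that point moves with $(b_v)_-$, so one choice need not serve all vertices. We let $\rho$ depend on $v$ in such a way that the rapidly varying factor of the integrand is the same for every $v$.

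\begin{proposition}\label{prop:pos}
There is an absolute constant $A$ with the following property. Let $L\ge2$ be an integer, and consider a balanced instance with $d\ge AL$. Then the numbers $J_v^+$, for all $v$ with $|b_v|\le\eta d$, can be computed with relative error $e^{-L}$ in total time $O((k+L)\log^2L)$.
\end{proposition}

\begin{proof}
We choose large integers $A_1$, $A_2$, and $A$, in that order. The constants in the error estimates below do not depend on them. Set
\[
y_0=A_1\sqrt{L/d},\qquad N=A_2L,\qquad h=\eta\sqrt{L/\max(L,D)} .
\]
Then $h\le\eta$ and $Dh^2\le L$. Taking $A$ large ensures that $y_0\le\eta$, $N\le\sqrt{dL}$, and $\eta d\ge1$. Compute $g$ by Lemma~\ref{lem:g}. For $A_2$ large, Cauchy's estimate and \eqref{eq:D} give
\begin{equation}\label{eq:gder}
|g'(t)-K'(t)|\le1,\qquad|g''(t)|\le CD\qquad(|t-1|\le\tfrac18).
\end{equation}

\emph{Step 1: expansion points.} For each integer $0\le j\le\eta/h$, let $\Phi_j(\tau)=\tau(g'(\tau)-jdh)-d$. Since $K'$ is nondecreasing and the instance is balanced,
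\[
\Phi_j(1-4\eta)\le\big((1-4\eta)(1+2\eta)-1\big)d<0,\qquad
\Phi_j(1+4\eta)\ge\big((1+4\eta)(1-3\eta)-1\big)d>0 .
\]
Between these two points, $|\Phi_j'|\le Cd$. So $O(\log(1/h))$ bisection steps find $\tau_j$ with $|\tau_j-1|\le4\eta$ and $|\Phi_j(\tau_j)|\le dh$. Put $\alpha_j=g'(\tau_j)$.

\emph{Step 2: contours.} Let $|b_v|\le\eta d$. Call $v$ \emph{large} if $|b_v|>N$, and \emph{small} otherwise. Put $\gamma_v=(b_v)_-$ if $v$ is large, and $\gamma_v=0$ if $v$ is small. Define
\[
j=j(v)=\Big\lfloor\frac{\gamma_v}{dh}\Big\rfloor,\qquad\rho_v=\frac{d}{\alpha_j-\gamma_v}.
\]
We have $|\tau_j(\alpha_j-\gamma_v)-d|\le(2+4\eta)dh$. Thus $\rho_v$ is well defined and $|\rho_v-\tau_j|\le3h$. All small vertices share the value $\rho_v=\rho_*:=d/\alpha_0$. By \eqref{eq:Kv} and \eqref{eq:gder},
\[
|\rho_vK_v'(\rho_v)-d|\le\rho_v|K'(\rho_v)-\alpha_j|+\rho_vN+1\le C(Dh+N)\le C\sqrt{dL}.
\]
Also $K_v''(\rho_v)\le Cd$. For $A$ large, Lemma~\ref{lem:tilt} therefore applies to $X_v$ at $\rho_v$ with $\Delta=C\sqrt{dL}$. Write
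\[
I_v(z)=G_v(\rho_vz)z^{-d-1},\qquad Z_v=I_v(1)\rho_v^{-d}d^{-1/2}.
\]
Then \eqref{eq:lower} gives $Z_v\le e^{CL}J_v^+$. The error in \eqref{eq:tail} is at most $Ce^{-A_1^2L/8}Z_v$, so we can fix $A_1$ such that
\begin{equation}\label{eq:trunc}
\Big|J_v^+-\frac{\rho_v^{-d}}{2\pi}\int_{-y_0}^{y_0}I_v(z)\,dy\Big|\le\tfrac12e^{-L}J_v^+ .
\end{equation}

\emph{Step 3: polynomial integrands.} Define
\[
W(z)=e^{dz}z^{-d-1},\qquad F_j(t)=\exp\big(g(t)-\alpha_jt\big).
\]
On the segment of integration, $|\rho_vz-\tau_j|\le3h+2y_0$, so $|\rho_vz-1|\le\frac18$. By the definition of $\rho_v$, we have $\alpha_j\rho_vz=dz+\gamma_v\rho_vz$. For large $v$ and $t=\rho_vz$,
\[
e^{\gamma_vt}B(b_vt)=B(|b_v|t)=|b_v|t\,(1+O(2^{-N})).
\]
Hence, on the segment,
\begin{equation}\label{eq:factor}
I_v(z)=(1+O(2^{-N}))\cdot
\begin{cases}
W(z)\cdot F_j(\rho_vz)\cdot|b_v|\rho_vz&\text{if $v$ is large},\\
W(z)\cdot F_0(\rho_*z)\cdot B(b_v\rho_*z)&\text{if $v$ is small}.
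\end{cases}
\end{equation}
Let $\widetilde W$ and $\widetilde F_j$ be the degree $N$ Taylor polynomials of $W$ at $1$ and of $F_j$ at $\tau_j$. For small $v$, let $\widetilde B$ be the degree $4N$ Taylor polynomial of $B$ at the center of the cell containing $b_v$. We bound the errors in turn, writing $\Theta=e^{CA_1^2L}$ for a suitably large $C$.
\begin{itemize}
\item On $|z-1|\le2y_0$ we have $|z-1-\log z|\le4y_0^2$, so $|W(z)|\le\Theta W(1)$. The Taylor bound gives $|W-\widetilde W|\le2^{-N}\Theta W(1)$ on the segment.
\item The disc $|t-\tau_j|\le6h+4y_0$ lies inside $|t-1|\le\frac18$. The derivative of $g(t)-\alpha_jt$ vanishes at $\tau_j$, so this function varies over the disc by at most $CD(h+y_0)^2\le CA_1^2L$. Thus $|F_j|\le\Theta F_j(\rho_v)$ on the disc, and $|F_j-\widetilde F_j|\le2^{-N}\Theta F_j(\rho_v)$ at the points $\rho_vz$.
\item For real $x$ and $\re z=1$, we have $|B(xz)|\le|z|B(x)$ and $B(x)\ge e^{-|x|}$. For small $v$ this gives $B(b_v\rho_*)\ge4^{-N}$. At the points $b_v\rho_*z$, the Taylor bound gives $|B-\widetilde B|\le CN16^{-N}\le C2^{-N}B(b_v\rho_*)$.
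\end{itemize}
So each of the three factors in \eqref{eq:factor} has modulus at most $\Theta$ times its value at $z=1$, and it is approximated to within $2^{-N}\Theta$ times that value. The product $\widetilde I_v$ of the polynomial factors therefore satisfies $|I_v-\widetilde I_v|\le C2^{-N}\Theta^3I_v(1)$ on the segment. Replacing $I_v$ by $\widetilde I_v$ changes the estimate in \eqref{eq:trunc} by at most
\[
C2^{-N}\Theta^3y_0\sqrt d\;Z_v\le CA_1\sqrt L\;2^{-A_2L}e^{CA_1^2L}J_v^+ .
\]
Fix $A_2$ so that this is at most $\frac12e^{-L}J_v^+$ for all $L\ge2$. The algorithm returns $\frac{\rho_v^{-d}}{2\pi}\int_{-y_0}^{y_0}\widetilde I_v\,dy$, which has the required accuracy.

\emph{Step 4: running time.} Put $s=1+k/L$. There are $O(\sqrt s)$ indices $j$, and $\log(1/h)=O(\log(2s))$. Let $M=O(L+\log k)$ bound both $N$ and $\deg g$. Computing all the $\tau_j$ and $\widetilde F_j$ takes time
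\[
O\big(\sqrt s\,M(\log(2s)+\log M)\big).
\]
If $k\le L^2$, this is $O((k+L)\log L)$. If $k>L^2$, it is $O(\sqrt{kL}\log^2k)=O(k)$. The polynomial $\widetilde W$ and the $O(\log L)$ polynomials $\widetilde B$ take time $O(L\log^2L)$.

Group the large vertices by $j(v)$. For each group, apply Lemma~\ref{lem:batch} with $P=\widetilde W$, $f(t)=t\widetilde F_j(t)$, and the points $\rho_v$, and multiply the results by $|b_v|$. Group the small vertices by cell. For each group, apply the lemma with $P(z)=\widetilde W(z)\widetilde F_0(\rho_*z)$, $f=\widetilde B$, and the points $b_v\rho_*$. There are $O(\sqrt s+\log L)$ groups and at most $k$ points in all, so these calls take time
\[
O\big((\sqrt s+\log L)L\log L+k\log^2L\big)=O\big((k+L)\log^2L\big).
\]
By Lemma~\ref{lem:g}, the same bound covers the computation of $g$.
\end{proof}

\subsubsection{The full algorithm}

It remains to rescale a general instance so that it is balanced, and to combine the two terms of \eqref{eq:split}.

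\begin{proposition}\label{prop:edge}
Let $0<\eps<1$ and $L=2+\lceil\log(1/\eps)\rceil$. For every instance, $c_1,\dots,c_k$ can be computed with relative error $\eps$ in time $O((k+L)\log^2L)$.
\end{proposition}

\begin{proof}
The argument below is applied first to even $d$. For odd $d$ it uses the even case as a subroutine.

Put $L'=2L+C_1$ and $\eps'=e^{-L'}$, where $C_1$ is a large absolute integer. Let $A'\ge A$ be a large absolute constant. If $d<A'L'$, use Lemma~\ref{lem:exact}. So assume $d\ge A'L'$. If $a$ and all the $b_u$ vanish, then every $c_v$ is zero, so we exclude this case too. Multiplying $a,b_1,\dots,b_k$ by a real $\sigma$ multiplies each $c_v$ by $\sigma^d$. We may therefore assume $\mu\ge0$.

\emph{Scaling.} For $\sigma>0$,
\[
\Psi(\sigma):=\sigma K'(\sigma)=\mu\sigma+\sum_u\psi(b_u\sigma),\qquad
\psi(x)=\frac x2\coth\frac x2-1=\sum_{j\ge1}\frac{2x^2}{x^2+4\pi^2j^2}.
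\]
On $x>0$, the ratio $\psi(x)/x^2$ decreases from $\frac1{12}$, and $\psi(x)/x=\ell'(x)-\frac12$ increases to $\frac12$. Since $\psi(1)>\frac1{13}$, it follows that
\[
\tfrac1{13}\Psi_0\le\Psi\le\Psi_0,\qquad\text{where}\quad\Psi_0(\sigma)=\mu\sigma+\sum_u\min(|b_u|\sigma,\,b_u^2\sigma^2).
\]

The function $\Psi_0$ increases from $0$ to $\infty$ and is piecewise quadratic, with breakpoints $1/|b_u|$ for $b_u\ne0$. We solve $\Psi_0(\sigma_0)=d$ in time $O(k)$ as follows. Evaluate $\Psi_0$ at the median of the unresolved breakpoints, found by linear-time selection \cite{BFPRT}. This determines, for at least half of them, on which side of $\sigma_0$ they lie. Absorb their terms into running coefficients of $\sigma$ and $\sigma^2$, and repeat. At the end, solve an equation of degree at most two.

Now $\Psi(\sigma_0)\le d\le\Psi(13\sigma_0)$. On $[\sigma_0,13\sigma_0]$, \eqref{eq:curv} gives $0\le\sigma\Psi'(\sigma)\le C\Psi_0(\sigma)\le Cd$. So $O(1)$ bisection steps, each of cost $O(k)$, find $\sigma$ with $|\Psi(\sigma)-d|\le\eta d/4$. After scaling by $\sigma$, we have
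\begin{equation}\label{eq:scaled}
\mu\ge0,\qquad|K'(1)-d|\le\eta d/4,\qquad\sum_u\min(|b_u|,b_u^2)\le14d .
\end{equation}
In particular, the instance is balanced. Call $v$ \emph{ordinary} if $|b_v|\le\eta d/4$. By \eqref{eq:scaled}, at most $56/\eta$ vertices are not ordinary.

In any balanced instance with $|b_v|\le\eta d$, \eqref{eq:Kv} gives $|K_v'(1)-d|\le2\eta d$. Since $K_v'$ is nondecreasing, $\rho K_v'(\rho)=d$ for some $\rho\in[\frac12,2]$. Moreover $K_v''(\rho)\le Cd$ by \eqref{eq:Kv} and \eqref{eq:D}. So Lemma~\ref{lem:sign} applies to $X_v$ whenever $\mu_v\ge0$. This point $\rho$ is needed only for the analysis.

\emph{Ordinary vertices when $\mu\ge\eta d/4$.} Here $\mu_v\ge\eta d/8$. For $A'$ large, Lemma~\ref{lem:sign}(a) gives $J_v^-\le\eps'J_v^+$. Compute $J_v^+$ by Proposition~\ref{prop:pos} with parameter $L'$. By \eqref{eq:split}, the result approximates $c_v$ with relative error $C\eps'$.

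\emph{Ordinary vertices when $\mu<\eta d/4$.} Negating the instance replaces $X_v$ by $-X_v$ and $K'(1)$ by $K'(1)-2\mu$. The negated instance is therefore balanced as well. Two applications of Proposition~\ref{prop:pos} give $J_v^+$ and $J_v^-$ with relative error $\eps'$. Lemma~\ref{lem:sign} applies to whichever of $X_v$ and $-X_v$ has nonnegative mean. There are three cases.
\begin{itemize}
\item If $d$ is even, add the two approximations. The relative error is at most $\eps'$.
\item If $d$ is odd and $|\mu_v|\ge\sqrt{\eps'}$, subtract them. By Lemma~\ref{lem:sign}(b), the error is at most $\eps'(J_v^++J_v^-)\le C\sqrt{\eps'}\,|c_v|$.
\item If $d$ is odd and $|\mu_v|<\sqrt{\eps'}$, then Lemma~\ref{lem:sign}(c) gives $|c_v-\mu_vG_v[t^{d-1}]|\le C\eps'|c_v|$. One call to the even case gives all the $G_v[t^{d-1}]$ with relative error $\eps/3$. Multiplying by $\mu_v$ gives $c_v$ with relative error $\eps/3+C\eps'$. This includes the case $\mu_v=0$, where both $c_v$ and the output are zero.
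\end{itemize}
Since $\sqrt{\eps'}\le e^{-C_1/2}\eps$, all of these relative errors are at most $\eps$ when $C_1$ is large.

\emph{The remaining vertices.} If $v$ is not ordinary, form a new instance by replacing $a$ with $a+b_v$ and $b_v$ with $0$. This leaves $G_v$, and hence $c_v$, unchanged. In the new instance, $v$ is ordinary after any scaling. We run the preceding steps once on that instance and keep only the value for $v$. There are $O(1)$ such runs, so the total time is $O((k+L)\log^2L)$.
\end{proof}

\begin{center}
\fbox{\parbox{0.92\linewidth}{
\textsc{TTSV1-Mom}: TTSV1 via moments, with tolerance $\eps$.\\
For each edge $e$, apply Proposition~\ref{prop:edge} with $a=0$, entries $(b_u)_{u\in e}$, and $d=r-|e|$.\\
Substitute the results in \eqref{eq:red} to obtain $\widetilde T_{e,v}$ for each $v\in e$.\\
Return the sums $s_v=\sum_{e\in E(v)}w_e\widetilde T_{e,v}$.}}
\end{center}

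\begin{theorem}\label{thm:main}
Let $H$ be a hypergraph of any rank $r\ge2$, with $m$ edges and real edge weights. Let $\bb\in\R^n$, $0<\eps<1$, and $L=2+\lceil\log(1/\eps)\rceil$. Then \textsc{TTSV1-Mom} runs in time
\[
O\big((\Vol(H)+mL)\log^2L\big),
\]
with an absolute implied constant. It satisfies $|\widetilde T_{e,v}-T_{e,v}|\le\eps|T_{e,v}|$ for every incidence $(e,v)$. In particular, for every vertex $v$,
\begin{equation}\label{eq:final}
\big|s_v-[\A\bb^{r-1}]_v\big|\le\eps\sum_{e\in E(v)}|w_eT_{e,v}| .
\end{equation}
\end{theorem}

\begin{proof}
Multiplication by the exact factors in \eqref{eq:red} preserves relative error, and \eqref{eq:final} follows from the triangle inequality. By Proposition~\ref{prop:edge}, the edge $e$ costs $O((|e|+L)\log^2L)$. Summing over the edges gives the time bound.
\end{proof}

For fixed $\eps$, the time is $O(\Vol(H))$. This is optimal in the worst case, since the output has $\Vol(H)$ entries when the edges are disjoint.

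\begin{remark}
After a single precomputation of cost $O(L\log^2L)$, the cost of an edge of size $k$ can be made $O(\min\{kL,(k+L)\log^2L\})$. For $k\ge\log^2L$ this is already so. For $k\le\log_2L$, use \eqref{eq:subset}, taking powers with $\exp$ and $\log$. For the sizes in between, take $M=4N$ in Lemma~\ref{lem:g}, and tabulate once the Taylor polynomials of $\ell$ and $B$ on the cells. Compute power sums and polynomial values directly, in time $O(L)$ per point. There are $O(1)$ indices $j$ in Proposition~\ref{prop:pos}, and the convolution in Lemma~\ref{lem:batch} does not depend on $f$. So only $O(1)$ steps of cost $O(L\log L)=O(kL)$ remain.
\end{remark}

\section{The adjacency tensor in applications}\label{sec:use}

We record what Theorem~\ref{thm:main} gives for the two tasks studied in \cite{AAY}. The statements concern the cost of one iteration, and we report no experiments. The standard weights $w_e=|e|/|\beta(e)|$ of \cite{BCM} can be obtained within the same time bound. By symmetry, $|\beta(e)|/|e|$ is the value of $T_{e,v}$ at the all-ones vector, so one further run gives every weight with relative error $O(\eps)$ when $\eps\le\frac12$.

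\subsection{Centrality}

The power iteration for $H$-eigenvector centrality used in \cite{AAY} performs one TTSV1 and $O(n)$ other operations per step. Its iterates and weights are positive, so \eqref{eq:final} gives every entry of the product with relative error $\eps$, however small that entry is. At fixed accuracy, a step has the same order of cost as multiplying a vector by the incidence matrix of $H$.

\subsection{Clustering}

The gradient of the symmetric CP objective with $q$ factors depends on $\A$ only through the TTSV1 products with those factors \cite{Kolda}. These products now take time $O(q(\Vol(H)+mL)\log^2L)$. The factors generally have mixed signs, and \eqref{eq:final} can be much stronger than a bound in terms of the absolute values of their entries. For example, let $e=\{u,v\}$, $b_v=1$, and $b_u=-1$. Then $|T_{e,v}|=1$, while the absolute values of its monomials sum to $2^{r-1}-1$. In an entry of the product, relative accuracy can be lost only through cancellation between different edges.

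\section{Conclusion and future work}\label{sec:concl}

At any fixed accuracy, the adjacency tensor of a nonuniform hypergraph can be applied to any real vector in time linear in the size of the hypergraph. Three questions remain open. First, our bounds count exact real operations, our constants are large, and fast multipoint evaluation can lose precision. A practical implementation would need a roundoff analysis. Second, we do not know whether the factor $\log^2L$ can be removed. Third, the exact bound $O(r\Vol(H))$ is reached on edges of size about $\log_2r$, and we do not know whether exact TTSV1 is possible in time $O(r^{1-\gamma}\Vol(H))$ for some $\gamma>0$.

\appendix

\section{Extension to TTSV2}\label{sec:two}

The $(u,v)$ entry of the TTSV2 matrix $\A\bb^{r-2}$ is $\sum_{e\ni u,v}w_eT_{e,u,v}$. Here $T_{e,u,v}$ is the sum of $b_{i_3}\cdots b_{i_r}$ over all tuples $(u,v,i_3,\dots,i_r)\in\beta(e)$.

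\begin{proposition}
In the setting of Theorem~\ref{thm:main}, all the numbers $T_{e,u,v}$ can be computed with relative error $\eps$ in time
\[
O\Big(\Big(\sum_{e\in E}|e|^2+L\Vol(H)\Big)\log^2L\Big).
\]
They can be computed exactly in time $O(r\log^2r\cdot\Vol(H))$. Both bounds include assembling the matrix in sparse form.
\end{proposition}

\begin{proof}
Let $k=|e|$. The counting argument behind \eqref{eq:gf} gives, for $u\ne v$,
\[
T_{e,u,v}=(r-2)!\,\Big(\prod_{x\in e\setminus\{u,v\}}b_x\Big)\Big(e^{(b_u+b_v)t}\prod_{x\in e\setminus\{u,v\}}\varphi(b_xt)\Big)[t^{r-k}].
\]
For fixed $u$, the last factor is $c_v$ for the instance with $a=b_u$, entries $(b_x)_{x\in e\setminus\{u\}}$, and $d=r-k$.

On the diagonal, $T_{e,v,v}=0$ if $k=r$. Otherwise $T_{e,v,v}=(r-2)!\,c_v\prod_{x\in e\setminus\{v\}}b_x$, where $c_v$ comes from the instance with $a=0$, entries $(b_x)_{x\in e}$, and $d=r-k-1$.

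An edge therefore needs at most $k+1$ instances. By Proposition~\ref{prop:edge}, approximating them costs $O(k(k+L)\log^2L)$. By Lemma~\ref{lem:exact}, solving them exactly costs $O(k(r\log r+k\log^2r))=O(kr\log^2r)$. Finally, a two-pass bucket sort on $(u,v)$ collects the contributions in time $O(n+\sum_e|e|^2)$.
\end{proof}

The exact bound improves the $O(r^3\log r\cdot\Vol(H))$ bound of \cite{AAY} by a factor $r^2/\log r$. For fixed $\eps$, the approximate bound is optimal in the worst case. Indeed, if the edges are disjoint and the vector and weights are positive, the matrix has $\Theta(\sum_e|e|^2)$ nonzero entries.

\end{document}
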